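# Tight Batch Sizes for Non-revelation Mechanism Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The surrogate-ranking mechanisms of Hartline and Taggart (2017) serve $n$ asymmetric populations of bidders with winner-pays-bid or all-pay payments. They batch $T$ iterations of an auction and rank each bid within its own population. They were known to lose at most an $O(\sqrt[3]{n/T})$ fraction of the optimal welfare or, for regular distributions, revenue. We show that the loss is at most $\sqrt{\kappa/T}$, where $\kappa$ measures the congestion of the feasibility constraint. The congestion is always less than $2n$ and often does not grow with $n$. It is the density of a matroid, and it is one plus the maximum number of overlaps of a bundle in a single-minded combinatorial auction. For regular distributions, the welfare loss falls to $2(\kappa+1)/T$. Both rates are optimal among rank-based mechanisms in every matroid and every single-minded combinatorial auction with $2\le\kappa\le T$.

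## 1 Introduction

This paper determines how much batching rank-based mechanisms need in order to be nearly optimal. In markets like Internet advertising, an auction is repeated many times with bidders drawn from the same populations, and winners pay their bids. Hartline and Taggart (2017) proposed to batch $T$ of these auctions and to replace each bid by a *surrogate value* that depends only on its rank within its population. Each population then plays a symmetric position auction, whose equilibrium is simple. The cost is that a rank is a noisy signal of a value.

Their main theorem bounds this cost by an $O(\sqrt[3]{n/T})$ fraction of the optimal welfare or revenue, where $n$ is the number of populations. To guarantee loss $\epsilon$, it needs batches of order $n/\epsilon^3$. Large batches are undesirable, because the designer must either delay allocations or keep many recent bids from every population.

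We improve the dependence on both $n$ and $\epsilon$. Batches of size $\kappa/\epsilon^2$ suffice, where the *congestion* $\kappa$ measures how many bidders contend for the place of any one winner. For welfare with regular distributions, batches of size $2(\kappa+1)/\epsilon$ suffice.

### 1.1 Motivating Example: Sparse Single-Minded Combinatorial Auction

Suppose each population wants a publicly known bundle, and each bundle intersects at most $\Delta$ others. Then $\kappa\le\Delta+1$. Consider a million populations with $\Delta=99$ and regular values. The earlier bound gives nothing until $T$ is of the order of a million. Our bounds guarantee 95% of the optimal revenue at $T=40{,}000$, and 95% of the optimal welfare at $T=4{,}040$.

Sparsity does not make this conclusion immediate. Changing one input of an allocation algorithm can change its output arbitrarily far away. Moreover, local repairs to the output can destroy the monotonicity on which the equilibrium depends.

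### 1.2 Approach and Results

We convert any monotone allocation algorithm into a surrogate ranking algorithm. The table gives the fraction of the original performance that is retained. Revenue bounds assume regularity.

| Objective | Hartline and Taggart (2017) | This paper |
|---|---|---|
| Welfare and revenue | $1-O(\sqrt[3]{n/T})$ | $1-\sqrt{\kappa/T}$ |
| Welfare, regular values | $1-O(\sqrt[3]{n/T})$ | $1-2(\kappa+1)/T$ |
| Welfare and revenue, small batches | no guarantee | $(T-1)/(4(T+\kappa))$ |

For $2\le\kappa\le T$, the losses in the first two rows are optimal up to absolute constants in every matroid and every single-minded combinatorial auction. For $2\le T\le\kappa$, the last row is optimal up to an absolute constant in every matroid.

Like the earlier reduction, ours promotes the top $\delta$ fraction of each population. The earlier analysis pays $O(n\delta)$ for promotion and $O(1/\sqrt{\delta T})$ for the noise in ranks. We reduce both terms.

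First, promotion and a matching demotion of the bottom ranks move every threshold away from the extremes. This shift is a safety margin, and noise is costly mainly when it exceeds the margin. Accounting for this reduces the noise term to $1/(4\delta T)$.

Second, we hide promotions from the allocation algorithm and insert the promoted bidders into its output afterwards. The insertions follow a random process that evicts every winner at exactly the same rate. This preserves monotonicity and reduces the cost of promotion to $\kappa\delta$.

### 1.3 Related Work

The model, the mechanisms, their equilibrium analysis and the idea of top promotion are due to Hartline and Taggart (2017). A later version of that paper studies sample complexity (Hartline and Taggart, 2019). We know of no published improvement to the cube-root bound. The equilibrium analysis builds on Chawla and Hartline (2013), and optimal rank-based position auctions were studied by Chawla et al. (2014). Resampling and surrogates come from the reductions of Hartline and Lucier (2010) and Hartline et al. (2011).

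Jackson and Sonnenschein (2007) link the decisions of a single agent through quotas, and Ball and Kattwinkel (2023) give finite-sample error bounds for such mechanisms. Square-root losses also appear in the correlation gap for multi-unit auctions (Yan, 2011). Our comparison of pricing and ranking uses the standard reduction to triangular revenue curves, as Hartline and Taggart do, followed by the mean–variance argument behind Scarf's (1958) newsvendor bound. Our bound for regular welfare rests on an inequality in the spirit of Bulow and Klemperer (1996).

Congestion is a fractional relative of the exchange properties of Feldman et al. (2011). Adamczyk and Włodarczyk (2018) analyze contention resolution by bounding the rate at which exchanges evict an element. Making selection probabilities exact is also an established device in that literature (Ezra et al., 2022; MacRury and Ma, 2023). We use these ideas to modify the output of a black-box algorithm while controlling its interim allocation rules.

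## 2 Preliminaries

A *stage* has one agent from each of $n$ populations and a set $X\subseteq\{0,1\}^n$ of feasible allocations. We identify an allocation with the set of agents it serves. An agent whose allocation is constant on $X$ contributes the same under every algorithm, so we assume there are none. The *batched environment* consists of $T$ independent stages. All performance is measured per stage.

Agent $i$ has an independent uniform *quantile* $q_i\in(0,1)$ and value $v_i(q_i)\ge 0$, where $v_i$ is nonincreasing. Her revenue curve is $R_i(q)=q\,v_i(q)$. Her distribution is *regular* if $R_i$ is concave, and her *virtual value* is then $\phi_i=R_i'$. Statements about welfare assume finite mean values. Statements about virtual welfare assume regularity and $R_i(0^+)=0$; the latter follows from a finite mean.

We treat the two goals together. An *objective* is a nonincreasing integrable function $g$ on $(0,1)$ whose integral $G(q)=\int_0^q g$ is nonnegative. Thus $G$ is concave. Both $v_i$ and $\phi_i$ are objectives.

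A *stage algorithm* $\hat{\mathbf x}$ maps quantile profiles to $X$, possibly at random. Its interim rule $x_i(q)$ is the probability of serving $i$ given $q_i=q$. The algorithm is *monotone* if each $x_i$ is nonincreasing. Its *surplus from population $i$* is $\mathbb E[g_i(q_i)x_i(q_i)]$. This is welfare when $g_i=v_i$ and virtual welfare when $g_i=\phi_i$. The optimal total surplus is
$$\mathrm{OPT}=\mathbb E\Big[\max_{S\in X}\sum_{i\in S}g_i(q_i)\Big].$$

Let $r_i\in\{1,\dots,T\}$ be the rank of agent $i$ among the $T$ agents of her population, where rank 1 has the lowest quantile. A *surrogate ranking algorithm* fixes numbers $\psi_i^1\ge\dots\ge\psi_i^T$ and allocates in each stage, possibly at random, as a function of $(\psi_1^{r_1},\dots,\psi_n^{r_n})$. The surrogate values can be chosen distinct, so every randomized map from rank profiles to $X$ is of this form. The algorithm is *monotone* if its *characteristic weights* $\Pr[i\text{ is served}\mid r_i=j]$ are nonincreasing in $j$.

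A *surrogate-ranking mechanism* runs such an algorithm on the ranks of the bids, with winner-pays-bid or all-pay payments. Statements about equilibrium assume that each $v_i$ is continuous and strictly decreasing. Statements about equilibrium revenue also assume $R_i(1)=0$, as in Hartline and Taggart (2017), so that revenue equals virtual welfare (Myerson, 1981).

**Theorem 1** (Hartline and Taggart, 2017, Theorems 12 and 17). *A monotone surrogate-ranking mechanism has a Bayes-Nash equilibrium, called the symmetric equilibrium, whose allocation is that of its algorithm on the true ranks.*

Their proof uses monotonicity only through the characteristic weights, so it applies with the definition above.

**Theorem 2** (Hartline and Taggart, 2017, Theorem 18 and Corollary 19). *The optimal surrogate ranking algorithm sets $\psi_i^j=\mathbb E[g_i(q_i)\mid r_i=j]$ and maximizes the total surrogate value served. It is monotone, and its surplus is*
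$$\mathrm{RANK}=\mathbb E\Big[\max_{S\in X}\sum_{i\in S}\psi_i^{r_i}\Big].$$

The sorted quantiles of a population are independent of its ranks. Hence RANK also bounds the surplus of any algorithm that sees all $nT$ ranks and nothing else.

## 3 Congestion

In this section we define the parameter that replaces $n$. It measures how evenly the cost of admitting new agents can be spread over the current winners.

**Definition 3.** *Let $X$ be downward closed. An* exchange rule *gives, for each $S\in X$ and each agent $i$, a random set $B(S,i)\subseteq S\setminus\{i\}$ such that $(S\setminus B(S,i))\cup\{i\}\in X$. The* load *on $j\in S$ is*
$$1+\sum_{i\ne j}\Pr[j\in B(S,i)].$$
*The* congestion *$\kappa$ of $X$ is the minimum, over exchange rules, of the largest load over all $S\in X$ and $j\in S$. If $X$ is not downward closed, we set $\kappa=2n-1$.*

A downward-closed environment has $1\le\kappa\le n$, since a rule may evict everyone. The next proposition is proved in Appendix A.

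**Proposition 4.**

1. *A single-minded combinatorial auction has $\kappa=\Delta+1$, where $\Delta$ is the largest number of other agents whose bundles intersect one agent's bundle.*
2. *A matroid has $\kappa=\max_{A\neq\emptyset}|A|/\operatorname{rank}(A)$. In particular, a $k$-unit auction with $k\le n$ has $\kappa=n/k$.*
3. *The intersection of downward-closed environments with congestions $\kappa_1$ and $\kappa_2$ has congestion at most $\kappa_1+\kappa_2-1$.*

An upper bound on loads is not enough for our purposes. If an agent's chance of eviction depended on her quantile, her allocation rule might cease to be monotone. We therefore equalize the loads.

**Lemma 5.** *Every downward-closed environment has an exchange rule in which every load is exactly $\kappa$.*

*Proof.* Start from an optimal rule. For each $S$ and $j\in S$, add $j$ to each set $B(S,i)$ with $i\ne j$, independently with some probability $p_{S,j}$. Downward closure preserves feasibility. As $p_{S,j}$ goes from 0 to 1, the load on $j$ in $S$ moves continuously from at most $\kappa$ to $n\geq\kappa$, and no other load changes. So some choice of $p_{S,j}$ makes this load $\kappa$. ∎

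## 4 Approximation Analysis

We now state the main result. It is a reduction from rank-based mechanism design to algorithm design, and its guarantees hold for each population separately.

**Theorem 6.** *Let $\hat{\mathbf x}$ be a monotone stage algorithm for an environment with congestion $\kappa$. For each guarantee below, there is a monotone surrogate ranking algorithm that calls $\hat{\mathbf x}$ at most once per stage and obtains from every population:*

*(a) at least a $\big(1-\sqrt{\kappa/T}\big)$-fraction of both the welfare and the virtual welfare that $\hat{\mathbf x}$ obtains from it;*

*(b) at least a $\big(1-2(\kappa+1)/T\big)$-fraction of the welfare, if the population's distribution is regular;*

*(c) at least a $\frac{T-1}{4(T+\kappa)}$-fraction of both the welfare and the virtual welfare.*

Apply the theorem to the surplus-maximizing algorithm, which is monotone under consistent tie-breaking. Theorems 1 and 2 then give two corollaries.

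**Corollary 7.** *The symmetric equilibrium of the welfare-optimal surrogate-ranking mechanism loses at most a $\sqrt{\kappa/T}$ fraction of the optimal welfare. For regular distributions it loses at most a $2(\kappa+1)/T$ fraction.*

**Corollary 8.** *For regular distributions, the symmetric equilibrium of the revenue-optimal surrogate-ranking mechanism loses at most a $\sqrt{\kappa/T}$ fraction of the optimal revenue.*

In Corollary 7 one may use the congestion of the downward closure of $X$, which is at most $n$. Taking the closure changes neither OPT nor RANK, because values are nonnegative.

Section 4.1 compares these statements with earlier bounds. Section 4.2 studies one population and identifies a rank-based allocation rule that approximates a given monotone rule. Section 4.3 implements these rules for all populations at once. Section 4.4 sets the parameters.

### 4.1 Prior Results

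Theorem 21 of Hartline and Taggart (2017) gives the fraction $1-O(\sqrt[3]{n/T})$ for the total welfare and virtual welfare of a monotone stage algorithm. Since $\kappa<2n$, Theorem 6(a) improves its rate in every environment.

They also derive from Hartline et al. (2011) an additive welfare loss of $O(n/\sqrt T)$ for values in $[0,1]$. That bound has a square root in $T$, but it gives no multiplicative guarantee when the optimal welfare is small, and it does not cover unbounded values.

### 4.2 Pricing vs. Ranking with a Margin

Fix one population and drop its index. It is convenient to make ranks continuous.

**Definition 9.** *The* smoothed rank *of an agent with rank $r$ is $u=(r-1+\zeta)/T$, where $\zeta$ is independent and uniform on $(0,1)$. For an objective $g$ and $c\in[0,1]$, let $G_T(c)=\mathbb E[g(q)\mathbf 1\{u\le c\}]$.*

The smoothed rank is uniform on $(0,1)$. The function $G_T$ is piecewise linear, with nonincreasing slopes $\mathbb E[g(q)\mid r=j]$. Also $G_T(0)=0$ and $G_T(1)=G(1)\ge0$. Hence $G_T$ is concave and nonnegative.

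Posting the price at quantile $b$ yields surplus $G(b)$, while serving the top $c$ fraction of the batch yields $G_T(c)$. We compare the two when $c$ is obtained by moving $b$ slightly toward $1/2$.

**Lemma 10.** *Let $g$ be an objective, $\delta\in(0,\frac12]$, $b\in[0,1]$ and $c=\delta+(1-2\delta)b$. Then $G_T(c)\ge\alpha\,G(b)$ for each of the following values of $\alpha$:*

*(a) $\alpha=1-\delta-\frac1{4\delta T}$;*

*(b) $\alpha=1-2\delta$, if $\delta=2/T$ and $g$ is the value function of a regular distribution;*

*(c) $\alpha=(1-\delta)\frac{T-1}{2T+1/\delta}$.*

The proof is in Appendix B. Parts (a) and (c) reduce to estimates for a binomial distribution. Part (b) follows from showing that, for regular values, selling $k+1$ units by rank yields at least the welfare of the price that sells $k$ units in expectation.

A monotone allocation rule is a mixture of prices. Shifting all of these prices gives the following rule.

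**Definition 11.** *An agent is* top *if $u\le\delta$,* bottom *if $u>1-\delta$, and* middle *otherwise. The* compression *of an allocation rule $x$ is*
$$x^\delta(u)=\begin{cases}1&\text{for top agents,}\\ x\big(\frac{u-\delta}{1-2\delta}\big)&\text{for middle agents,}\\ 0&\text{for bottom agents.}\end{cases}$$

**Lemma 12.** *Let $g,\delta,\alpha$ be as in any part of Lemma 10, and let $x,z:[0,1]\to[0,1]$ be nonincreasing. Then*
$$\mathbb E[g(q)x^\delta(u)]\ge\alpha\,\mathbb E[g(q)x(q)].$$
*Moreover, $\mathbb E[g(q)x(q)]\ge0$ and $\mathbb E[g(q)z(u)]\ge0$.*

*Proof.* For $s\in(0,1)$, let $b(s)$ be the length of the initial interval on which $x>s$. Then $x^\delta>s$ on an initial interval of length $\delta+(1-2\delta)b(s)$. By Fubini's theorem,
$$\mathbb E[g(q)x(q)]=\int_0^1G(b(s))\,ds,\qquad \mathbb E[g(q)x^\delta(u)]=\int_0^1G_T\big(\delta+(1-2\delta)b(s)\big)\,ds.$$
The first integral is nonnegative, and Lemma 10 compares the two integrands. In the same way, $\mathbb E[g(q)z(u)]$ is an average of values of $G_T\ge0$. ∎

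### 4.3 Promotion

The compressed rules of the $n$ populations need not be jointly feasible. We show that they can be implemented after a uniform rescaling, up to a remainder that Lemma 12 shows to be harmless. Our algorithms draw the smoothed ranks $u_i$ from the ranks $r_i$ using their own randomness. Within a stage, $u_1,\dots,u_n$ are independent and uniform.

**Lemma 13.** *Let $\hat{\mathbf x}$ be monotone with interim rules $x_j$, and let $\delta\in(0,\frac12]$. There is a number $\rho\in[0,1]$ with*
$$\rho(1-\delta)\ge1-\kappa\delta,$$
*and a surrogate ranking algorithm that calls $\hat{\mathbf x}$ at most once per stage, such that for every agent $j$,*
$$\Pr[j\text{ is served}\mid u_j=u]=\rho\,x_j^\delta(u)+z_j(u),$$
*where $z_j$ is nonnegative and nonincreasing.*

#### 4.3.1 Downward-Closed Environments

We give $\hat{\mathbf x}$ an input that has the correct distribution and is independent of which agents are top. We then insert the top agents.

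**Definition 14.** *Let $B$ be the exchange rule of Lemma 5, and let $L=\ln\frac1{1-\delta}$. The* insertion algorithm *proceeds as follows in each stage.*

1. *For each middle agent, set $\tilde q_i=(u_i-\delta)/(1-2\delta)$. For every other agent, draw a fresh uniform $\tilde q_i$. Let $S=\hat{\mathbf x}(\tilde{\mathbf q})$.*
2. *For each top agent, independently draw* call times *from a rate-one Poisson process on $[0,L]$, conditioned to be nonempty. Other agents receive no calls.*
3. *Process the calls in time order. At a call of agent $i$, draw a fresh $B(S,i)$ and replace $S$ by $(S\setminus B(S,i))\cup\{i\}$.*
4. *Serve the agents of $S$ who are not bottom.*

The output is feasible, by the definition of an exchange rule and downward closure.

*Proof of Lemma 13 for downward-closed environments.* Let $\rho=e^{-(\kappa-1)L}=(1-\delta)^{\kappa-1}$. Since $\kappa\ge1$, Bernoulli's inequality gives $\rho(1-\delta)\ge1-\kappa\delta$.

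An agent is top with probability $\delta=1-e^{-L}$. This is the probability that a rate-one Poisson process on $[0,L]$ is nonempty, so her calls, unconditionally, form such a process. Her input $\tilde q_i$ is uniform whether she is top, middle or bottom, and it is therefore independent of her calls. Different agents' inputs and calls are independent.

Fix $j$, and condition on $u_j$, on the calls of $j$, and on the set chosen in Step 1. We claim that if $j\in S$ at time $L-\tau$ and she has no later call, then she remains in $S$ until time $L$ with probability exactly $e^{-(\kappa-1)\tau}$.

The claim is trivial if $n=1$. Otherwise, the other agents' calls form a Poisson process of rate $n-1$, and each caller is independent and uniform among those agents. Reveal the callers one at a time. Whatever the current set $S\ni j$ is, the next call evicts $j$ with probability
$$\frac1{n-1}\sum_{i\ne j}\Pr[j\in B(S,i)]=\frac{\kappa-1}{n-1}.$$
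So she survives $m$ calls with probability $\big(1-\frac{\kappa-1}{n-1}\big)^m$. Averaging over $m$, which is Poisson with mean $(n-1)\tau$, proves the claim.

Now condition only on $u_j$. There are three cases.

- If $j$ is middle, Step 1 selects her with probability $x_j(\tilde q_j)=x_j^\delta(u_j)$. No call inserts her. By the claim with $\tau=L$, she is served with probability $\rho\,x_j^\delta(u_j)$.
- If $j$ is top, she is in $S$ just after her last call. By the claim, she is served with some probability $\rho_j\ge\rho$. This probability does not depend on $u_j\in(0,\delta]$, because the algorithm uses only the fact that she is top.
- If $j$ is bottom, she is not served.

The lemma therefore holds with $z_j(u)=(\rho_j-\rho)\mathbf 1\{u\le\delta\}$. ∎

#### 4.3.2 General Environments

Without downward closure we cannot evict agents freely. Instead, we let one top or bottom agent decide the stage.

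*Proof of Lemma 13 for other environments.* For each agent $i$, fix feasible sets $S_i^+\ni i$ and $S_i^-\not\ni i$. If all agents are middle, output $\hat{\mathbf x}(\tilde{\mathbf q})$ with $\tilde q_i=(u_i-\delta)/(1-2\delta)$. Otherwise, let $i$ be the lowest-indexed agent who is not middle. Output $S_i^+$ if she is top and $S_i^-$ if she is bottom.

Let $\rho=(1-2\delta)^{n-1}$. Then $\rho(1-\delta)\ge1-(2n-1)\delta=1-\kappa\delta$.

Fix $j$. With probability $\rho$, independently of $u_j$, all other agents are middle. Given this event and $u_j$, agent $j$ is served with probability $x_j^\delta(u_j)$.

On the complementary event, fix $\mathbf u_{-j}$ and let $i$ be the lowest-indexed other agent who is not middle. If $i<j$, the allocation of $j$ does not depend on $u_j$. If $i>j$, her allocation is 1 when she is top, a constant when she is middle, and 0 when she is bottom. In both cases it is nonnegative and nonincreasing in $u_j$. Integrating over these $\mathbf u_{-j}$ gives $z_j$. ∎

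### 4.4 Proof of Theorem 6

Use the algorithm of Lemma 13. Each agent's probability of service is nonincreasing in her smoothed rank, so the algorithm is monotone. Given $u_j$, the allocation is independent of $q_j$. By Lemma 12, the surplus from population $j$ is nonnegative and satisfies
$$\rho\,\mathbb E[g_j(q_j)x_j^\delta(u_j)]+\mathbb E[g_j(q_j)z_j(u_j)]\ \ge\ \rho\alpha\,\mathbb E[g_j(q_j)x_j(q_j)].$$
The algorithm does not depend on $g_j$, so this holds for welfare and virtual welfare simultaneously. It remains to bound $\rho\alpha$, using $\rho\le1$ and $\rho(1-\delta)\ge1-\kappa\delta$.

For (a), take $\delta=1/(2\sqrt{\kappa T})$. Then
$$\rho\alpha\ge1-\kappa\delta-\frac1{4\delta T}=1-\sqrt{\kappa/T}.$$

For (b), we may assume $T\ge4$, since otherwise the claimed fraction is negative. Take $\delta=2/T$. Then
$$\rho\alpha\ge1-\kappa\delta-\delta=1-2(\kappa+1)/T.$$

For (c), take $\delta=1/(2\kappa)$. Then $\rho\alpha\ge\frac12\cdot\frac{T-1}{2T+2\kappa}$. ∎

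## 5 Lower Bounds

Finally, we show that these rates cannot be improved by any algorithm that sees only ranks. The lower bounds hold for each matroid and each single-minded combinatorial auction individually.

**Theorem 15.** *There is an absolute constant $\gamma>0$ with the following property. Let $X$ be a matroid or a single-minded combinatorial auction with $\kappa\ge2$, and let $T\geq1$.*

*(a) For some distributions, the welfare satisfies $\mathrm{RANK}/\mathrm{OPT}\le1-\gamma\min\{1,\sqrt{\kappa/T}\}$.*

*(b) For some regular distributions, the welfare satisfies $\mathrm{RANK}/\mathrm{OPT}\le1-\gamma\min\{1,\kappa/T\}$.*

*(c) If $X$ is a matroid, then for some regular distributions the welfare satisfies $\mathrm{RANK}/\mathrm{OPT}\le 2T/(T+\kappa)$.*

*The bounds in (a) and (c) also hold for revenue, with suitable regular distributions.*

The instances have *incumbents* with value 1 and *challengers* who occasionally have a higher value. Ranks do not reveal exactly which challengers should displace an incumbent. The proof is in Appendix C. Together with Theorem 6, it determines the worst-case approximation factor.

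**Corollary 16.** *For every matroid with $\kappa\ge2$ and every $T\ge2$, the supremum of $\mathrm{OPT}/\mathrm{RANK}$ over distributions is*
$$1+\Theta\big(\sqrt{\kappa/T}+\kappa/T\big),$$
*both for welfare and for revenue with regular distributions. For welfare with regular distributions it is $1+\Theta(\kappa/T)$. The same holds for every single-minded combinatorial auction with $2\le\kappa\le T$. All implied constants are absolute.*

We do not claim that congestion gives the correct rate in every other environment.

## A Proof of Proposition 4

In each construction, set $B(S,i)=\emptyset$ whenever $S\cup\{i\}$ is feasible.

**Single-minded auctions.** Let $i$ evict the members of $S$ whose bundles intersect hers. Every load is then at most $\Delta+1$. Conversely, suppose the bundle of $j$ intersects $\Delta$ others, and take $S=\{j\}$. Under any rule, each of those $\Delta$ agents must evict $j$.

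**Matroids.** Let $d=\max_{A\neq\emptyset}|A|/\operatorname{rank}(A)$, and fix an independent set $S$. For $i\in\operatorname{span}(S)\setminus S$, let $J_i\subseteq S$ consist of the other elements of the unique circuit in $S\cup\{i\}$. Evicting any one element of $J_i$ makes room for $i$.

Let $Y$ be any set of such agents, and let $J=\bigcup_{i\in Y}J_i$. The set $Y\cup J$ has rank $|J|$, so $|Y|\le(d-1)|J|$. By the fractional form of Hall's theorem, each $i$ can spread one unit of probability over $J_i$ so that every element of $S$ receives at most $d-1$. Hence $\kappa\le d$.

Conversely, let $A$ attain $d$ and let $S$ be a basis of $A$. Each agent in $A\setminus S$ must evict someone, so the average load on $S$ is at least $|A|/|S|=d$.

**Intersections.** Evict the union of the sets chosen by optimal rules for the two environments. Downward closure gives feasibility in both, and the union bound gives the claimed load. ∎

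## B Proof of Lemma 10

By continuity we may assume $0<b<1$. We first express ranking as a random price.

Let $q_{(1)}<\dots<q_{(T-1)}$ be the quantiles of the other agents in the population, and set $q_{(0)}=0$ and $q_{(T)}=1$. For any $c\in[0,1]$, let $K=\lfloor cT+1-\zeta\rfloor$ and $Q_c=q_{(K)}$. Almost surely,
$$u\le c\iff r\le K\iff q<Q_c.$$
Since $Q_c$ is independent of $q$,
$$G_T(c)=\mathbb E[G(Q_c)].\tag{1}$$
Note that $Q_{k/T}=q_{(k)}$. Taking $g=1$ in (1) gives $\mathbb E[Q_c]=c$.

Let $N\sim\mathrm{Bin}(T,b)$ count the agents of the population with quantile at most $b$, and let $Z=N/T$. These agents hold ranks $1,\dots,N$. Given $N$, the expected number of them with smoothed rank at most $c$ is $\min\{N,cT\}$. By symmetry among the $T$ agents, and by (1) with $g=\mathbf 1\{q\le b\}$,
$$\mathbb E[\min\{Q_c,b\}]=\Pr[q\le b,\ u\le c]=\mathbb E[\min\{c,Z\}].$$

Because $G$ is concave and nonnegative, it lies above the triangle with apex $(b,G(b))$:
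$$G(s)\ge G(b)\,\frac{\min\{s,b\}-sb}{b(1-b)}\qquad\text{for all }s\in[0,1].$$
Substituting into (1) gives
$$G_T(c)\ge\lambda\,G(b),\qquad\text{where }\lambda=\frac{\mathbb E[\min\{c,Z\}]-cb}{b(1-b)}.\tag{2}$$
From now on, $c=\delta+(1-2\delta)b$.

**Part (a).** The inequality $|y|\le y^2/(2\delta)+\delta/2$ gives
$$\min\{c,Z\}=\frac{c+Z}2-\frac{|Z-c|}2\ge\frac{c+Z}2-\frac{(Z-c)^2}{4\delta}-\frac\delta4.$$
Since $c-b=\delta(1-2b)$, we have
$$\frac{c+b}2-cb=b(1-b)+\frac\delta2(1-2b)^2,\qquad \mathbb E[(Z-c)^2]=\frac{b(1-b)}T+\delta^2(1-2b)^2.$$
Therefore
$$\mathbb E[\min\{c,Z\}]-cb\ \ge\ b(1-b)\Big(1-\frac1{4\delta T}\Big)-\frac\delta4\big(1-(1-2b)^2\big).$$
The last term equals $\delta\,b(1-b)$. Hence $\lambda\ge1-\delta-\frac1{4\delta T}$, and (2) gives the claim.

**Part (b).** Here $g=v$, and $R(s)=s\,v(s)$ is concave and nonnegative. Consequently $R(s)/(1-s)$ is nondecreasing. Let $h(s)=\ln s-s$. On $(0,1)$ we have $h'>0$ and $v(s)=\frac{R(s)}{1-s}h'(s)$. For $a\in(0,1)$ and $s\in(0,1]$, integrating between $a$ and $s$ gives
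$$G(s)-G(a)\ \ge\ \frac{R(a)}{1-a}\big(h(s)-h(a)\big)\ \ge\ \frac{R(a)}{1-a}\Big(1-\frac as-(s-a)\Big).$$
The first inequality holds for both $s\ge a$ and $s<a$. The second uses $\ln y\ge1-1/y$.

Take $a=k/T$ and $s=q_{(k+1)}$, where $1\le k\le T-1$. Uniform order statistics satisfy
$$\mathbb E[q_{(k+1)}]=\frac{k+1}T,\qquad \mathbb E\Big[\frac1{q_{(k+1)}}\Big]=\frac{T-1}k,$$
and these formulas also hold for $q_{(T)}=1$. So $1-a/s-(s-a)$ has expectation $1-\frac{T-1}T-\frac1T=0$. By (1),
$$G_T\Big(\frac{k+1}T\Big)\ge G\Big(\frac kT\Big).\tag{3}$$

Values are nonnegative, so $G$ and $G_T$ are nondecreasing. Let $c'=\min\{1,b+2/T\}$ and $k=\lceil bT\rceil$. If $k\le T-1$, then $(k+1)/T\le c'$, and (3) gives $G_T(c')\ge G(b)$. If $k=T$, then $G_T(c')=G_T(1)=G(1)\ge G(b)$.

Finally, $\delta=2/T$ implies $c\ge(1-2\delta)(b+\delta)\ge(1-2\delta)c'$. Since $G_T$ is nondecreasing and concave with $G_T(0)=0$,
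$$G_T(c)\ge(1-2\delta)G_T(c')\ge(1-2\delta)G(b).$$

**Part (c).** The case $T=1$ follows from $G_T\ge0$, so let $T\ge2$. The numerator of $\lambda$ is the expectation of $\min\{c,Z\}-cZ$. This quantity vanishes when $N\in\{0,T\}$. Otherwise it equals
$$\frac{N(T-N)}T\min\Big\{\frac cN,\frac{1-c}{T-N}\Big\}.$$
Let $N'\sim1+\mathrm{Bin}(T-2,b)$. For $0<k<T$,
$$k(T-k)\Pr[N=k]=T(T-1)\,b(1-b)\Pr[N'=k].$$
Using $\min\{1/y,1/y'\}\ge1/(y+y')$ and Jensen's inequality, we obtain
$$\lambda=(T-1)\,\mathbb E\Big[\min\Big\{\frac c{N'},\frac{1-c}{T-N'}\Big\}\Big]\ \ge\ \frac{T-1}{\frac{1+(T-2)b}{c}+\frac{1+(T-2)(1-b)}{1-c}}.$$
We have $c\ge(1-\delta)b$ and $1-c\ge(1-\delta)(1-b)$. Since $c\in[\delta,1-\delta]$, we also have $\frac1c+\frac1{1-c}\le\frac1{\delta(1-\delta)}$. The denominator is therefore at most $(2T+1/\delta)/(1-\delta)$, and (2) gives the claim. ∎

## C Proof of Theorem 15

We first prove the welfare bounds for distributions that may have atoms. Section C.3 passes to revenue and removes the atoms. Write $y_+=\max\{y,0\}$.

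### C.1 Incumbents and Challengers

For a matroid, take a set $A$ with $|A|=\kappa\operatorname{rank}(A)$. Let the incumbents $I$ be a basis of $A$, and let the challengers be $C=A\setminus I$. For a single-minded auction, let $I$ consist of one agent whose bundle intersects $\Delta$ others, and let $C$ be those others. In both cases, $|C|=(\kappa-1)|I|$ by Proposition 4.

Incumbents have value 1. Challengers share a value function $v$ with mean $\mu$. All other agents have value 0. Let $\psi^j=\mathbb E[v(q)\mid r=j]$, and define
$$\ell(t)=\mathbb E[(v(q)-t)_+]-\mathbb E[(\psi^r-t)_+],\qquad \ell^*=\min_{1/2\le t\le1}\ell(t).$$
Jensen's inequality gives $\ell(t)\ge0$ for all $t$.

**Lemma 17.** *If $\mu\le1/(8\kappa)$, then $\mathrm{RANK}/\mathrm{OPT}\le1-\frac29\kappa\ell^*$.*

*Proof.* For nonnegative weights $\mathbf w$, let $f(\mathbf w)=\max_{S\in X}\sum_{j\in S}w_j$. Then
$$f(\mathbf w)=f(0,\mathbf w_{-i})+(w_i-t_i)_+,\qquad\text{where } t_i=f(0,\mathbf w_{-i})-\max_{S\in X:\,i\in S}\ \sum_{j\in S\setminus\{i\}}w_j.$$

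Replace the challengers' values by their surrogate values one at a time. Let $t_i$ be evaluated at the weights in force when challenger $i$ is replaced. It is independent of $(q_i,r_i)$, so telescoping gives
$$\mathrm{OPT}-\mathrm{RANK}=\sum_{i\in C}\mathbb E[\ell(t_i)].$$
We claim that, in expectation, at least half of the challengers have $t_i\in[1/2,1]$. Throughout the replacements, the weight of challenger $j$ is at most $m_j=v(q_j)+\psi^{r_j}$, and $\mathbb E[m_j]=2\mu$.

In a single-minded auction, $\mathbb E[\sum_{j\in C}m_j]\le2\mu\kappa\le1/4$. So with probability at least $1/2$, this sum is at most $1/2$. On that event $f(0,\mathbf w_{-i})=1$ for every challenger $i$, since the incumbent conflicts with all challengers. The other members of any feasible set containing $i$ weigh at most $1/2$ in total. Hence $t_i\in[1/2,1]$.

In a matroid, let $H=\{j\in C:m_j>1\}$. By Proposition 4 and Markov's inequality,
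$$\mathbb E|\operatorname{span}(H)|\le\kappa\,\mathbb E|H|\le2\mu\kappa|C|\le|C|/4.$$
Consider a challenger $i\notin\operatorname{span}(H)$, and vary her weight with the others fixed. The greedy algorithm selects her when her weight exceeds 1, since every agent before her is then in $H$. It rejects her when her weight is below 1, since the incumbents span her. Hence $t_i=1$. This proves the claim.

It follows that $\mathrm{OPT}-\mathrm{RANK}\ge|C|\ell^*/2\ge\kappa|I|\ell^*/4$, using $\kappa\ge2$. The lemma follows because $\mathrm{OPT}\le|I|+\mu|C|\le\frac98|I|$. ∎

### C.2 The Value Distributions

**Part (a).** Let $v(q)=2$ for $q\le a$ and $v(q)=0$ otherwise, where $a=1/(16\kappa)$. Then $\mu=1/(8\kappa)$. Let $N$ and $N'$ be independent $\mathrm{Bin}(T,a)$ variables, and let $p_j=\Pr[N\ge j]$. We have $\psi^j=2p_j$ and $\sum_{j=1}^T p_j=Ta$. For $t\in[1/2,1]$,
$$\ell(t)=\frac1T\sum_{j=1}^T\min\{(2-t)p_j,\ t(1-p_j)\}\ \ge\ \frac1{2T}\sum_{j=1}^Tp_j(1-p_j)=\frac{\mathbb E|N-N'|}{4T}.$$

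The variable $D=N-N'$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Let $s=\mathbb E[D^2]=2Ta(1-a)\ge T/(16\kappa)$. Expanding the fourth power gives $\mathbb E[D^4]\le s+3s^2$. By Hölder's inequality,
$$\mathbb E|D|\ge\frac{s^{3/2}}{\mathbb E[D^4]^{1/2}}\ge\frac s{\sqrt{1+3s}}\ge\frac12\min\{s,\sqrt s\}.$$
Therefore $\kappa\ell^*\ge\frac1{128}\min\{1,\sqrt{\kappa/T}\}$, and Lemma 17 applies.

**Part (b).** For $M>1$, let
$$v(q)=\frac{\mu}{1+\ln M}\min\{M,1/q\}.\tag{4}$$
This function has mean $\mu$ and a concave revenue curve. The constant values of the other agents are also regular. As $M\to\infty$, $v$ tends to 0 pointwise, so $\Pr[v>1]\to0$ and
$$\mathbb E[(v-1)_+]=\mu-\mathbb E[\min\{v,1\}]\to\mu.$$
The surrogate values are nonnegative and average to $\mu$, so each is at most $T\mu$.

Take $\mu=1/(8\max\{\kappa,T\})$. Every challenger's surrogate value is then at most $1/8$. So $\ell^*\ge\mathbb E[(v-1)_+]\ge\mu/2$ for large $M$. Thus $\kappa\ell^*\ge\frac1{16}\min\{1,\kappa/T\}$, and Lemma 17 applies.

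**Part (c).** Use (4) with $\mu=1/T$. Every surrogate value is at most 1, and those outside $A$ are 0. Hence $\mathrm{RANK}\le|I|$. Any one challenger can be exchanged for one incumbent. Considering the events on which exactly one challenger has value above 1, we get
$$\mathrm{OPT}\ge|I|+|C|\,\mathbb E[(v-1)_+]\Pr[v\le1]^{|C|-1}.$$
As $M\to\infty$, the right side tends to $|I|\big(1+\frac{\kappa-1}T\big)$. Since $\frac T{T+\kappa-1}<\frac{2T}{T+\kappa}$, the claimed bound holds strictly for large $M$.

### C.3 Revenue and Continuous Distributions

Take the instance from part (a) or (c), with value functions $v_i$. For small $\epsilon>0$, define
$$\phi_i(q)=\begin{cases}v_i(q)&\text{if }q\le1-\epsilon,\\[2pt] -\frac1\epsilon\int_0^{1-\epsilon}v_i&\text{if }q>1-\epsilon.\end{cases}$$
Then $R_i(q)=\int_0^q\phi_i$ is concave, with $R_i(0)=R_i(1)=0$. So $R_i(q)/q$ is the value function of a regular distribution with virtual value $\phi_i$.

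Because $\phi_i\le v_i$, the value of RANK for the objectives $\phi_i$ is at most its value for the objectives $v_i$. Because $X$ is downward closed, OPT depends only on the positive parts $(\phi_i)_+$, which tend to $v_i$ in $L^1$ as $\epsilon\to0$. The welfare bounds therefore carry over to revenue with arbitrarily small error.

Finally, OPT and RANK each change by at most $\sum_i\|g_i-\tilde g_i\|_1$ when the objectives $g_i$ are replaced by $\tilde g_i$. In the regular instances, add a small multiple of $1-q$ to every value function. This makes the value functions continuous and strictly decreasing, and it preserves regularity and the value of $R_i(1)$. In the welfare instance of part (a), approximate each value function in $L^1$ by a nonnegative, continuous, strictly decreasing one. The resulting errors are absorbed by the choice of $\gamma$ and by the strict inequality in part (c). ∎
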